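# REPS without Realizability: Global Convergence in Continuous Control

Claude

*Autonomous unpublished manuscript*

## Abstract

In continuous control, *relative entropy policy search* (REPS) is run iteratively on sampled trajectories, with a quadratic value function and a linear-Gaussian policy. Existing guarantees do not cover this algorithm. They require either a finite state space or features that represent the value functions of the problem. We show that for deterministic linear dynamics no such representation is needed. For arbitrary concave rewards, REPS with a damped covariance update finds a policy that is $\epsilon$-optimal among all policies. The number of episodes is polynomial in the horizon, the dimension and $\log(1/\epsilon)$. The dynamics may be unknown, time-varying, unstable and uncontrollable, and the optimal value function may be nonsmooth and arbitrarily far from quadratic. We then show that determinism cannot be dropped. On a scalar linear-quadratic problem, any positive amount of transition noise leaves the iterates suboptimal by a constant, even with infinite data and vanishing step sizes.

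## 1 Introduction

Relative entropy policy search (Peters et al., 2010) improves a policy by reweighting the transitions it has collected. The weights maximize reward subject to a bound on their relative entropy and to the flow constraints of the Markov decision process (MDP). By convex duality they are a softmax of advantages, taken with respect to a value function that minimizes a logsumexp objective. A new policy is fitted to the weighted data and the procedure repeats.

Pacchiano, Lee, Bartlett and Nachum (2021) gave convergence rates for first-order methods on this dual objective. They treat a single REPS problem on a finite MDP, and they leave open both the iterated algorithm and infinite spaces with function approximation. Applications in robotics involve both, and two difficulties then arise.

First, a restricted value class enforces only a few of the flow constraints. The reweighted data need not be the visitation distribution of any policy. The usual remedy is to assume that the class contains or approximates the relevant value functions. For quadratic features this assumption already fails with an absolute-value cost. Concentrating the policy does not help, because a kink looks the same at every scale.

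Second, the advantage contains an expectation over next states, and the model-free algorithm replaces it with the observed next state. The resulting bias in the objective is proportional to the step size. One might therefore hope that small steps make it harmless.

We study both difficulties for linear systems and reach opposite conclusions. Misspecification of the value function does not prevent convergence to the exact optimum. Quadratic features enforce precisely the constraints that a Gaussian policy needs, and their contribution to the analysis cancels when summed over time. The bias from observed next states, on the other hand, survives as the step size and the noise level tend to zero.

## 2 Related Work

In finite MDPs, exact iterated REPS is a form of mirror descent (Zimin and Neu, 2013; Neu et al., 2017). That argument does not survive the fit of a parametric policy. Analyses of the linear programming approach with features rely on approximation of the optimal value function (de Farias and Van Roy, 2003) or on realizability and linear MDP conditions (Bas-Serrano and Neu, 2020; Bas-Serrano et al., 2021; Neu and Okolo, 2023). The time-indexed form of REPS that we study goes back to Daniel et al. (2013) and Lioutikov et al. (2014). We know of no earlier global convergence guarantee for it.

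Policy gradient methods converge globally on linear systems with quadratic costs (Fazel et al., 2018; Zhu et al., 2026), where the value functions are quadratic. Our control problem can also be solved as a black-box convex program in the action sequence (Lee et al., 2018), with far smaller exponents than ours. Our subject is whether REPS itself solves it.

The closest work in technique is Lattimore and György (2023), on convex bandits. They slow the covariance update of a Gaussian search distribution, track the Mahalanobis distance to the optimum, and charge curvature terms to the shrinkage of the covariance. Our potential function follows this plan. Related Gaussian refitting schemes are analyzed by Carrillo et al. (2021), Andrieu et al. (2024) and Kimura and Akimoto (2026). None of these works has states or a value function. In our setting each time step has its own weights. These are not monotone in the return and need not be log-concave, and they can increase the variance. Updating the covariance more slowly than the mean is an established heuristic (Kroese et al., 2006; Abdolmaleki et al., 2018).

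It is known that using observed next states biases REPS (van Hoof et al., 2015). Bas-Serrano et al. (2021) bound the bias of a related objective by a multiple of the step size. We compute its effect on the limit of the iterates.

## 3 Contributions

1. We prove that sample-based REPS with quadratic value features solves every deterministic linear control problem with concave rewards, with polylogarithmic dependence on $1/\epsilon$ (Theorem 2 and Corollary 1). There is no approximation error term. The algorithm uses only on-policy episodes and never estimates the dynamics.
2. We prove structural results that replace realizability (Lemmas 3 and 4). The flow constraints and concavity together keep the Hessian of the learned value terms small. They also force every step to move the mean or to reduce the total variance.
3. We show that arbitrarily small transition noise can make the same algorithm weight a terminal reward by $1/H$, where $H$ is the horizon (Theorem 3).

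## 4 Background

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_1$ for the operator, Frobenius and trace norms. The standard Gaussian law is $\varphi$. A *quadratic* is a polynomial of degree at most two. The constant $c>0$ and those in $O(\cdot)$ are absolute.

### 4.1 Linear systems and visitation distributions

An episode has $H$ steps and starts from a fixed state $s_1$. States and actions are unconstrained real vectors, and $x_h=(s_h,a_h)\in\mathbb R^n$. The learner observes the states it visits and the rewards $r_h(x_h)$.

**Assumption 1** (Linear dynamics). $s_{h+1}=F_h(x_h)$ for unknown affine maps $F_h$, with linear parts $\bar F_h$.

**Assumption 2** (Concave rewards). Each $r_h:\mathbb R^n\to\mathbb R$ is concave.

Let $\mathcal T$ be the affine space of feasible trajectories $x=(x_1,\dots,x_H)$, and let $X_h$ be its projection on step $h$. The return is $R(x)=\sum_h r_h(x_h)$. We assume that it has a maximizer $x^\star\in\mathcal T$. No policy earns more than $R(x^\star)$, and a policy is *$\epsilon$-optimal* if it earns at least $R(x^\star)-\epsilon$. Every concave function of the state is an optimal value function for some such problem.

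**Definition 1.** Covariance matrices $(\Sigma_h)$ supported on the direction spaces of the $X_h$ are *consistent* if $\bar F_h\Sigma_h\bar F_h^\top$ equals the state block of $\Sigma_{h+1}$ for all $h<H$. A pair $(m,\Sigma)$ is *valid* if $m\in\mathcal T$, the family $\Sigma$ is consistent, and each $\Sigma_h$ is nondegenerate on $X_h$.

The *policy of* a valid pair draws $a_h$ from its conditional law given $s_h$ under $\mathcal N(m_h,\Sigma_h)$. It is a time-varying linear feedback with Gaussian exploration.

**Lemma 1.** Under the policy of a valid pair, $x_h\sim\mathcal N(m_h,\Sigma_h)$ for every $h$.

*Proof.* The state $s_1$ has the required law. If $s_h$ does, then so does $x_h$ by the definition of the policy, and then so does $s_{h+1}$ by consistency. ∎

### 4.2 Regularized policy search

Given $N$ episodes $(x_{h,i})$, let $\mathcal W$ be the set of weights $w=(w_1,\dots,w_H)$ such that each $w_h$ is a probability vector on the episodes and

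$$\sum_i w_{h,i}\,v(s_{h+1,i})=\sum_i w_{h+1,i}\,v(s_{h+1,i})\quad\text{for all }h<H\text{ and all quadratics }v. \tag{1}$$

Let $K(w)=\sum_{h,i}w_{h,i}\log(Nw_{h,i})$. For $\eta\ge0$ the regularized primal solution is

$$w(\eta)=\arg\max_{w\in\mathcal W}\ \eta\sum_{h,i}w_{h,i}\,r_h(x_{h,i})-K(w).$$

Uniform weights are feasible and the objective is strictly concave. Hence $w(\eta)$ is unique, positive and continuous in $\eta$, and $K(w(\eta))$ is nondecreasing from $0$. For $\eta>0$, duality gives $w_{h,i}(\eta)\propto\exp(\eta A^v_{h,i})$, where

$$A^v_{h,i}=r_h(x_{h,i})+v_{h+1}(s_{h+1,i})-v_h(s_{h,i}),\qquad v_1=v_{H+1}=0,$$

and the quadratics $v_2,\dots,v_H$ minimize the REPS objective

$$J_D(v)=\frac1\eta\sum_h\log\Big(\frac1N\sum_i\exp(\eta A^v_{h,i})\Big).$$

We assume that this finite convex program is solved exactly.

> **Algorithm 1: Relative Entropy Policy Search**
>
> **Input:** valid pair $(m_0,\Sigma_0)$, KL bound $\kappa$, covariance step $\alpha$, integers $N,T$.
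>
> For $t=0,\dots,T-1$:
> 1. Run the policy of $(m_t,\Sigma_t)$ for $N$ episodes.
> 2. Set $w=w(\eta)$ with $K(w(\eta))=\kappa$. If there is no such $\eta$, take a limit point of $w(\eta)$ as $\eta\to\infty$.
> 3. For each $h$, set $m_{t+1,h}=\sum_iw_{h,i}x_{h,i}$ and
> $$\Sigma_{t+1,h}=(1-\alpha)\Sigma_{t,h}+\alpha\sum_iw_{h,i}(x_{h,i}-m_{t+1,h})(x_{h,i}-m_{t+1,h})^\top.$$
> 4. Play the actions of $m_{t+1}$ once and record $R(m_{t+1})$.
>
> **Return:** the action sequence with the largest recorded return.

For $\alpha=1$, step 3 is the weighted maximum likelihood fit. By (1), the weighted means form a feasible trajectory and the weighted covariances are consistent. Thus for $\alpha<1$ all iterates are valid. A valid input needs no model: the sample moments of at least $n+1$ episodes with independent Gaussian actions are valid almost surely.

Let $|\cdot|_{t,h}$ be the Mahalanobis norm of $\Sigma_{t,h}$ on the directions of $X_h$, and put

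$$Z_t(z)=\sum_h|z_h-m_{t,h}|_{t,h}^2,\qquad z\in\mathcal T.$$

**Assumption 3** (Initial scale). Numbers $D\ge1$ and $B>0$ are given such that $Z_0(x^\star)\le D^2$, and $R(z)\ge R(x^\star)-B$ for all $z\in\mathcal T$ with $\max_h|z_h-x_h^\star|_{0,h}\le1$.

Such numbers always exist. Given $\epsilon>0$ and $\delta\in(0,1)$, we set

$$\iota=\max\Big\{\iota_0,\ \log\frac{HnD(1+B/\epsilon)}{\delta}\Big\},\qquad \rho=(D+Hn)\iota^4,$$

$$\alpha=\frac1{\rho\iota^2},\quad \kappa=\frac1{Hn^4\iota^6},\quad \xi=\frac{\kappa}{H\rho\iota},\quad N=\Big\lceil\frac{n^8\iota^4}{\xi^2}\Big\rceil,\quad T=\Big\lceil\frac{\iota\rho^2}{\kappa}\Big\rceil. \tag{2}$$

Here $\iota_0$ is a sufficiently large absolute constant, so spare powers of $\iota$ absorb other constants. All these parameters and their reciprocals are at most $e^{O(\iota)}$. We have not optimized the exponents.

## 5 Relative Entropy Policy Search

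We begin with a general fact about log-concave reweightings of a Gaussian. Part (i) limits how much variance can be lost in the direction of a point $z$. Part (ii) says that a reweighting which loses little variance is close to Gaussian.

**Lemma 2.** Let $f:\mathbb R^k\to\mathbb R$ be convex. Let $p\propto e^{-f}\varphi$ have mean $g$ and covariance $C$, and put $d=\operatorname{tr}(I-C)$. Then $C\preceq I$, and the following hold.

(i) For $z\in\mathbb R^k$ and $u=z-g$, the number $b=u^\top g+f(z)-f(g)+2d$ is nonnegative. For all $\ell>0$,
$$u^\top(I-C)u\le2\ell|u|\,b+2|u|^2e^{-\ell^2/2}.$$

(ii) If $d\le1/300$, then $f$ is $(|g|+150d)$-Lipschitz on the ball of radius $1/50$ about $g$, and $\mathrm{KL}(p\,\|\,\mathcal N(g,C))\le300d$.

The proof is in Appendix A.

### 5.1 Structural results for the REPS objective

Fix an iteration $t$. On each $X_h$ choose affine coordinates in which $\mathcal N(m_{t,h},\Sigma_{t,h})$ becomes $\varphi$. We use these *whitened* coordinates whenever we discuss a single iteration. For finite $\eta$ we can write $Nw_{h,i}(\eta)=\omega_h(x_{h,i})$, where

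$$\omega_h(x)=\exp\big(-f_h(x)+\tfrac12x^\top M_hx\big).$$

Here $M_h$ is the Hessian of the value terms $\eta\,(v_{h+1}(F_h(x))-v_h(s))$. The function $f_h$ is $-\eta r_h$ plus an affine function, so it is convex. Let $\hat g_h$ and $\hat C_h$ be the mean and covariance of the samples under $w_h(\eta)$.

The matrices $M_h$ have no definite sign, but they cancel across time.

**Lemma 3.** If $(\Gamma_h)$ is consistent, then $\sum_h\operatorname{tr}(M_h\Gamma_h)=0$. If $u,u'$ are differences of feasible trajectories, then $\sum_hu_h^\top M_hu'_h=0$. If $z,z'\in\mathcal T$, then
$$\sum_h\big(f_h(z_h)-f_h(z'_h)\big)=-\eta\,\big(R(z)-R(z')\big).$$

*Proof.* In the original coordinates, let $\Gamma_h^s$ be the state block of $\Gamma_h$. Consistency gives
$$\operatorname{tr}(M_h\Gamma_h)=\eta\operatorname{tr}(\nabla^2v_{h+1}\Gamma^s_{h+1})-\eta\operatorname{tr}(\nabla^2v_h\Gamma_h^s),$$
which telescopes. The family $(u_hu_h^\top)$ is consistent, and polarization gives the second claim. On $\mathcal T$ the value terms telescope, so $\sum_h\log\omega_h(z_h)$ equals $\eta R(z)$ plus a constant. The whitened origin is the feasible trajectory $m_t$, so $\sum_hz_h^\top M_hz_h=0$. This gives the third claim. ∎

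When $\Lambda_h:=I-M_h$ is positive definite, let $p_h\propto\omega_h\varphi$, with mean $g_h$ and covariance $C_h$. Lemma 2 applies to $p_h$ in the variable $\Lambda_h^{1/2}x$. The variance deficits are

$$d_h=\operatorname{tr}(I-\Lambda_hC_h)\ge0,\qquad d=\sum_hd_h.$$

The next definition isolates what we need from the samples. Let $\zeta=n^{-3/2}\iota^{-5/2}$.

**Definition 2.** A batch is *accurate* if the following hold for each $h$.

(a) No nonzero quadratic on $X_h$ vanishes at all the samples.

(b) Let $\omega=\exp(\eta r_h+Q)$, with $\eta\ge0$ and $Q$ a quadratic with $\|\nabla^2Q\|\le\zeta$. Suppose that $\omega$ has sample average $1$ and that $\omega\log\omega$ has sample average $\hat K\le\kappa$. Then the $\omega$-weighted sample mean and covariance are within $\xi$ of those of $p\propto\omega\varphi$, in $|\cdot|$ and $\|\cdot\|_1$ respectively. Moreover $|\hat K-\mathrm{KL}(p\|\varphi)|\le\xi$.

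The algorithm places no constraint on $M_h$, so it is not evident that (b) applies to its weights. The next lemma shows that it does.

**Lemma 4.** Suppose the batch is accurate and $\eta<\infty$ satisfies $K(w(\eta))\le\kappa$. Then $\|M_h\|\le\zeta$ for all $h$, and

$$\sum_h\big(|g_h|^2+\|C_h-I\|_F^2\big)=O(\kappa),\qquad d=O(\sqrt{Hn\kappa}), \tag{3}$$

$$d=\sum_h\operatorname{tr}(I-\hat C_h)+O(H\xi), \tag{4}$$

$$K(w(\eta))=O\Big(d+\sum_h|\hat g_h|^2+H\xi\Big). \tag{5}$$

The proof is in Appendix B. Equation (5) rules out a step that spends its KL budget only on moving variance between time steps.

### 5.2 Convergence rates

With determinants taken on $X_h$, define

$$V_t=\sum_h\log\frac{\det\Sigma_{t,h}}{\det\Sigma_{0,h}},\qquad\Phi_t(z)=Z_t(z)+\frac5\alpha V_t.$$

**Lemma 5.** Suppose the batch of iteration $t$ is accurate. If $z\in\mathcal T$ satisfies $Z_t(z)\le\rho^2$ and $R(z)>R(m_{t+1})$, then $\Phi_{t+1}(z)\le\Phi_t(z)-c\kappa$.

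The proof is in Appendix C. We now conclude with a volume argument, as in the ellipsoid method.

**Theorem 1.** Under Assumptions 1–3 and with the parameters (2), if all $T$ batches are accurate then Algorithm 1 returns an $\epsilon$-optimal policy.

*Proof.* Let $\varrho=\epsilon/(B+\epsilon)$ and
$$\mathcal G=\{z\in\mathcal T:\max_h|z_h-x_h^\star|_{0,h}\le\varrho\}.$$
By concavity, $R\ge R(x^\star)-\epsilon$ on $\mathcal G$. Also $Z_0\le(D+\sqrt H)^2$ on $\mathcal G$.

We first show that
$$Z_t\le\rho^2\text{ on }\mathcal G\quad\Longrightarrow\quad V_t\ge-2Hn\log(2\rho/\varrho). \tag{6}$$
Fix $h$ and a direction $e$ with $|e|_{0,h}=1$. Under the initial policy, let $u=\mathbb E[x-m_0\mid x_h-m_{0,h}=e]$. This is a direction of $\mathcal T$ with $u_h=e$. A whitened cross-covariance has norm at most one, so $|u_j|_{0,j}\le1$ for all $j$. Thus $x^\star$ and $x^\star+\varrho u$ both lie in $\mathcal G$, and the triangle inequality gives $\varrho|e|_{t,h}\le2\rho$. Hence $\Sigma_{t,h}\succeq(\varrho/2\rho)^2\Sigma_{0,h}$, which proves (6).

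Suppose that $R(m_t)<R(x^\star)-\epsilon$ for $t=1,\dots,T$. We show by induction that $Z_t\le\rho^2$ on $\mathcal G$. Assume this holds through iteration $t$. Since $\Sigma_{t+1,h}\succeq(1-\alpha)\Sigma_{t,h}$, (6) gives $-V_{t+1}\le O(Hn\iota)$. Summing Lemma 5, for every $z\in\mathcal G$,
$$Z_{t+1}(z)\le(D+\sqrt H)^2+O(Hn\iota/\alpha)-c\kappa(t+1)\le\rho^2-c\kappa(t+1).$$
The last step uses $Hn\iota/\alpha\le\rho^2/\iota$. This completes the induction. At $t+1=T$ the right side is negative, which is a contradiction. ∎

## 6 Sampled Trajectories

It remains to show that batches are accurate. The temperature and the value function are computed from the same samples that they reweight, and the rewards are unbounded. Concavity supplies the envelope needed for uniform convergence.

**Lemma 6.** Conditionally on the past, each batch is accurate with probability at least $1-\delta/T$.

The proof is in Appendix D. A union bound and Theorem 1 give our main result.

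**Theorem 2.** Under Assumptions 1–3, Algorithm 1 with the parameters (2) returns an $\epsilon$-optimal policy with probability at least $1-\delta$. The number of episodes is
$$(N+1)T=\operatorname{poly}\big(H,\ n,\ D,\ \log(1+B/\epsilon),\ \log(1/\delta)\big).$$

A wide initial policy removes the dependence on $D$.

**Corollary 1.** Let Assumptions 1 and 2 hold. Suppose that $\|\bar F_h\|\le L$ with $L\ge2$, that each $r_h$ is $G$-Lipschitz, and that an optimal action sequence has Euclidean norm at most $U$. Initialize with the sample moments of $O(n+\log(H/\delta))$ episodes with independent $\mathcal N(0,U^2I)$ actions. Then with probability at least $1-2\delta$, Algorithm 1 finds an $\epsilon$-optimal policy in
$$\operatorname{poly}\big(H,\ n,\ \log L,\ \log(1+GU/\epsilon),\ \log(1/\delta)\big)$$
episodes.

*Proof.* The optimal action sequence has Mahalanobis norm at most one under the exploring law. Affine maps do not increase Mahalanobis distances, so the same holds for each $x_h^\star$. By Gaussian covariance estimation, with probability $1-\delta$ all sample means are within Mahalanobis distance one of the true means, and all sample covariances are within a factor two of the true ones. Thus we may take $D=O(\sqrt H)$. A trajectory as in Assumption 3 differs from $x^\star$ by $O(U)$ in each action, and hence by $O(UL^H)$ in each state. Thus we may take $B=O(GUHL^H)$. ∎

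Instability enters only through a logarithm. So does the weight of a penalty that encodes convex state or action constraints.

## 7 Stochastic Transitions

We now show that the convergence is destroyed by noise. Let $H\ge2$ and consider the scalar system with $s_1=0$ and

$$s_2=a_1+\sigma\varepsilon,\quad\varepsilon\sim\mathcal N(0,1),\qquad s_{h+1}=s_h\quad(h\ge2).$$

The rewards are $r_1=-\frac12(a_1-1)^2$ and $r_H=-\frac12s_H^2$, and all others are zero. Only the first action matters, and the policy $a_1\sim\mathcal N(m,S)$ has suboptimality $(m-\frac12)^2+S$. Every policy has quadratic value functions, so the features are realizable.

We give Algorithm 1 infinite data, replacing the empirical law of each $(x_h,s_{h+1})$ by its true law. We also allow any schedule of temperatures.

**Theorem 3.** Let $\sigma>0$, $\alpha\in(0,1]$, $m_0\in\mathbb R$ and $S_0>0$. Let the $\eta_t>0$ be chosen by any fixed KL bound $\kappa>0$, or be any sequence with $\sum_t\eta_t=\infty$. Then
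$$\liminf_{t\to\infty}m_t\ge\frac H{H+1}.$$
In particular, the limiting suboptimality of the iterates is at least $\frac14\big(\frac{H-1}{H+1}\big)^2\ge\frac1{36}$. If also $\eta_t\to0$, then $m_t\to H/(H+1)$, which maximizes the expectation of $r_1+r_H/H$.

The proof is in Appendix E. The bound does not depend on $\sigma$. For large $H$ it approaches $1/4$, the loss from ignoring the terminal reward altogether. Once exploration is smaller than the noise, the weights can move $s_2$ more cheaply by favoring lucky noise than by changing the action. The value function then divides the terminal reward equally among the $H$ steps, and the first action receives only one share.

## 8 Conclusion

On deterministic linear systems with concave rewards, iterated sample-based REPS reaches the global optimum with a misspecified value function, and its cost is polylogarithmic in the accuracy. With transition noise, the same algorithm can converge to the wrong policy even when its features are exact.

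Several questions remain. Our exponents are large, and they do not show an advantage of per-step weights over methods that see only the return. It would also be interesting to find rates for noisy systems when the expected next value is used in the advantage, with the best affine policy as the benchmark. Finally, Lemma 1 depends on linearity, and we do not know which other pairs of dynamics and policy classes have a useful analogue.

## References

- Abdolmaleki, A., Springenberg, J. T., Tassa, Y., Munos, R., Heess, N., and Riedmiller, M. Maximum a posteriori policy optimisation. *ICLR*, 2018.
- Andrieu, C., Chopin, N., Fincato, E., and Gerber, M. Gradient-free optimization via integration. arXiv:2408.00888, 2024.
- Bakry, D., Gentil, I., and Ledoux, M. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.
- Bas-Serrano, J. and Neu, G. Faster saddle-point optimization for solving large-scale Markov decision processes. *L4DC*, 2020.
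- Bas-Serrano, J., Curi, S., Krause, A., and Neu, G. Logistic Q-learning. *AISTATS*, 2021.
- Carrillo, J. A., Hoffmann, F., Stuart, A. M., and Vaes, U. Consensus based sampling. arXiv:2106.02519, 2021.
- Daniel, C., Neumann, G., Kroemer, O., and Peters, J. Learning sequential motor tasks. *ICRA*, 2013.
- de Farias, D. P. and Van Roy, B. The linear programming approach to approximate dynamic programming. *Operations Research*, 2003.
- Fazel, M., Ge, R., Kakade, S., and Mesbahi, M. Global convergence of policy gradient methods for the linear quadratic regulator. *ICML*, 2018.
- Kimura, R. and Akimoto, Y. Beyond IGO-flow: Toward convergence analysis of IGO in continuous spaces. arXiv:2606.17523, 2026.
- Kroese, D. P., Porotsky, S., and Rubinstein, R. Y. The cross-entropy method for continuous multi-extremal optimization. *Methodology and Computing in Applied Probability*, 2006.
- Lattimore, T. and György, A. A second-order method for stochastic bandit convex optimisation. *COLT*, 2023.
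- Lee, Y. T., Sidford, A., and Vempala, S. Efficient convex optimization with membership oracles. *COLT*, 2018.
- Lioutikov, R., Paraschos, A., Peters, J., and Neumann, G. Sample-based information-theoretic stochastic optimal control. *ICRA*, 2014.
- Neu, G. and Okolo, N. Efficient global planning in large MDPs via stochastic primal-dual optimization. *ALT*, 2023.
- Neu, G., Jonsson, A., and Gómez, V. A unified view of entropy-regularized Markov decision processes. arXiv:1705.07798, 2017.
- Pacchiano, A., Lee, J., Bartlett, P., and Nachum, O. Near optimal policy optimization via REPS. arXiv preprint, 2021.
- Peters, J., Mülling, K., and Altün, Y. Relative entropy policy search. *AAAI*, 2010.
- Pisier, G. Probabilistic methods in the geometry of Banach spaces. In *Probability and Analysis*. Springer, 1986.
- van der Vaart, A. and Wellner, J. *Weak Convergence and Empirical Processes*. Springer, 1996.
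- van Hoof, H., Peters, J., and Neumann, G. Learning of non-parametric control policies with high-dimensional state features. *AISTATS*, 2015.
- Zhu, Z., Gao, R., and Li, S. Wasserstein policy gradient for entropy-regularized linear-quadratic control. arXiv:2608.07433, 2026.
- Zimin, A. and Neu, G. Online learning in episodic Markovian decision processes by relative entropy policy search. *NeurIPS*, 2013.

## A Proof of Lemma 2

We use two standard facts.

- Since $p$ is $1$-strongly log-concave, $C\preceq I$. For every unit vector $e$, the variable $y=e^\top(x-g)$ satisfies $p(|y|\ge\ell)\le2e^{-\ell^2/2}$ (Bakry et al., 2014).
- For a Gaussian with identity covariance and a locally Lipschitz integrable $\psi$, we have $\mathbb E|\psi-\mathbb E\psi|\le2\,\mathbb E|\nabla\psi|$ (Pisier, 1986).

Expectations below are under $p$. Its density has a Gaussian envelope and is unimodal on every line, so its gradient is integrable against polynomials. Integration by parts gives, for Lipschitz $\psi$,
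$$\mathbb E[\psi(x)(x+\nabla f(x))]=\mathbb E\nabla\psi(x). \tag{7}$$
In particular, $\mathbb E\nabla f=-g$ and $\mathbb E[(x-g)^\top\nabla f]=d$.

**Part (i).** Let $\Delta_z(x)=f(z)-f(x)-\nabla f(x)^\top(z-x)\ge0$. Then $\mathbb E\Delta_g=f(g)-\mathbb Ef+d$. With Jensen's inequality, this gives
$$\mathbb E\Delta_g\le d,\qquad\mathbb Ef-f(g)\le d. \tag{8}$$
Since $\Delta_z-\Delta_g=f(z)-f(g)-u^\top\nabla f$, we get $0\le\mathbb E[\Delta_z+\Delta_g]\le b$.

Assume $u\ne0$. Take $e=u/|u|$, and let $\psi$ be $y$ clipped to $[-\ell,\ell]$. By (7),
$$p(|y|<\ell)=\mathbb E[\psi y]+\operatorname{Cov}(\psi,e^\top\nabla f).$$
The first term is at most $e^\top Ce$. The second equals $\operatorname{Cov}(\psi,\Delta_g-\Delta_z)/|u|$, which is at most $2\ell b/|u|$. Apply the tail bound and multiply by $|u|^2$.

**Part (ii).** Choose $a\in\partial f(g)$ and let $\tilde f(x)=f(x)-f(g)-a^\top(x-g)$. Then $\tilde f\ge0$, and $\mathbb E\tilde f\le d$ by (8).

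For every unit $e$, the variable $y$ is centered, with $\mathbb Ey^2\ge1/2$ and $\mathbb Ey^4\le16$. Hölder's inequality gives
$$\mathbb Ey_+\ge\tfrac12(\mathbb Ey^2)^{3/2}(\mathbb Ey^4)^{-1/2}\ge1/25.$$
Let $a'\neq0$ be a subgradient of $\tilde f$ at a point within $1/50$ of $g$, and take $e=a'/|a'|$. Then $\tilde f(x)\ge|a'|(y-1/50)_+$, so $|a'|\le50d$. Thus $\tilde f$ is $50d$-Lipschitz on the ball and at most $d$ there.

Evaluate the tangent plane of $\tilde f$ at $x$ at the point of the ball where it is largest. This gives
$$d\ge|\nabla\tilde f(x)|/50-(x-g)^\top\nabla\tilde f(x).$$
Hence $\mathbb E|\nabla\tilde f|\le100d$. Since $\mathbb E\nabla\tilde f=-g-a$, we have $|a|\le|g|+100d$, and the Lipschitz bound follows.

Finally, write $p=e^{-\tilde f}q/W$ with $q=\mathcal N(-a,I)$. Pisier's inequality, applied to $dp/dq$, gives $\mathrm{TV}(p,q)\le\mathbb E|\nabla\tilde f|\le100d$. Therefore
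$$W=\mathbb E_qe^{-\tilde f}\ge\mathbb Ee^{-\tilde f}-100d\ge1-101d,$$
and $\mathrm{KL}(p\|q)\le-\log W\le300d$. Among Gaussians, $\mathcal N(g,C)$ minimizes $\mathrm{KL}(p\|\cdot)$. ∎

## B Proof of Lemma 4

**A self-improving bound.** Suppose first that $\max_h\|M_h\|\le\zeta$. Accuracy then applies to every $\omega_h$, so $\sum_h\mathrm{KL}(p_h\|\varphi)\le\kappa+H\xi\le2\kappa$. If $\lambda_j$ are the eigenvalues of $C_h$, then
$$\mathrm{KL}(p_h\|\varphi)=\mathrm{KL}(p_h\|\mathcal N(g_h,C_h))+\tfrac12|g_h|^2+\tfrac12\sum_j(\lambda_j-1-\log\lambda_j). \tag{9}$$
We have $C_h\preceq\Lambda_h^{-1}\preceq2I$, and $\lambda-1-\log\lambda\ge(\lambda-1)^2/8$ on $(0,2]$. This proves the first bound in (3).

The family $(\hat C_h)$ is consistent, so Lemma 3 gives
$$d=\sum_h\operatorname{tr}(I-C_h)+\sum_h\operatorname{tr}\big(M_h(C_h-\hat C_h)\big).$$
Accuracy now gives (4), and Cauchy–Schwarz gives the second bound in (3).

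The eigenvalues of $\Lambda_h^{1/2}C_h\Lambda_h^{1/2}$ lie in $[1-d_h,1]$, so $(1-d_h)C_h^{-1}\preceq\Lambda_h\preceq C_h^{-1}$. Together with (3),
$$\|M_h\|=O(\sqrt{Hn\kappa})=O(\zeta/\sqrt\iota)\le\zeta/2.$$

**Continuity.** The finite $\eta$ with $K(w(\eta))\le\kappa$ form an interval containing $0$. By Definition 2(a), the quadratic $\log\omega_h-\eta r_h$ is determined linearly by its values at the samples. So $M_h$ is continuous in $\eta$ and vanishes at $\eta=0$. We have just shown that $\max_h\|M_h\|$ avoids $(\zeta/2,\zeta]$ on this interval. It is therefore at most $\zeta/2$ throughout, and (3) and (4) hold.

**Proof of (5).** Let $E_h=C_h^{-1}-\Lambda_h$. Since $1/\lambda-1\le2(1-\lambda)$ on $[1/2,1]$,
$$0\preceq E_h\preceq2(\Lambda_h-\Lambda_hC_h\Lambda_h),\qquad\operatorname{tr}E_h\le4d_h. \tag{10}$$
Apply Lemma 3 to $(\hat C_h)$ and to the current covariances, which are identity matrices. This gives
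$$\sum_h\operatorname{tr}\big(M_h(C_h-I)\big)=O(H\xi).$$
Substitute $M_h=I-C_h^{-1}+E_h$. We have
$$\operatorname{tr}\big((I-C_h^{-1})(C_h-I)\big)\ge\tfrac12\|C_h-I\|_F^2,\qquad|\operatorname{tr}(E_h(C_h-I))|\le4d_h.$$
Hence $\sum_h\|C_h-I\|_F^2=O(d+H\xi)$.

In (9), the first term is $O(d_h)$ by Lemma 2(ii). The last is $O(\|C_h-I\|_F^2)$, because all $\lambda_j\ge1/2$. Summing over $h$ and using accuracy proves (5). ∎

## C Proof of Lemma 5

Take any finite $\eta$ with $K(w(\eta))\le\kappa$, so that Lemma 4 applies. Put $\hat u_h=z_h-\hat g_h$ and $u_h=z_h-g_h$. Both have norm at most $2\rho$, and they differ by at most $\xi$.

Apply Lemma 2(i) in the variable $\Lambda_h^{1/2}x$, with $\ell=\iota$. It shows that
$$b_h:=u_h^\top\Lambda_hg_h+f_h(z_h)-f_h(g_h)+2d_h\ge0,$$
and, together with (10), that
$$u_h^\top E_hu_h=O\big(\iota\rho\,b_h+\rho^2e^{-\iota^2/2}\big). \tag{11}$$

By Lemma 2(ii), $f_h(g_h)=f_h(\hat g_h)+O(\xi)$. We can therefore replace $g_h$ by $\hat g_h$ throughout $b_h$, at a cost of $O(\rho\xi)$. The trajectory $\hat g$ is feasible, so Lemma 3 gives
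$$\sum_hb_h=\sum_h\hat u_h^\top\hat g_h-\eta\big(R(z)-R(\hat g)\big)+2d+O(H\rho\xi). \tag{12}$$

The left side is nonnegative, so $\eta(R(z)-R(\hat g))$ is bounded above independently of $\eta$. If step 2 of the algorithm took $\eta\to\infty$, we would obtain $R(m_{t+1})\ge R(z)$, contrary to assumption. So it uses a finite $\eta$ with $K(w(\eta))=\kappa$. Fix this $\eta$.

By convexity of the reciprocal,
$$\big((1-\alpha)I+\alpha\hat C_h\big)^{-1}\preceq I+\alpha(\hat C_h^{-1}-I).$$
We have $I=\Lambda_h+M_h$, and $\sum_h\hat u_h^\top M_h\hat u_h=0$ by Lemma 3. Therefore
$$\begin{aligned}
Z_{t+1}(z)&\le\sum_h|\hat u_h|^2+\alpha\sum_h\hat u_h^\top(\hat C_h^{-1}-\Lambda_h)\hat u_h\\
&\le\sum_h|\hat u_h|^2+\alpha\sum_hu_h^\top E_hu_h+O(H\rho\xi)\\
&\le\sum_h|\hat u_h|^2+2\sum_hb_h+O(H\rho\xi).
\end{aligned}$$
The second line uses accuracy and $\alpha\rho\le1$. The third uses (11), $\alpha\iota\rho=1/\iota$ and $e^{-\iota^2/2}\le\xi$.

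Substitute (12) and the identity $|z_h|^2=|\hat u_h|^2+2\hat u_h^\top\hat g_h+|\hat g_h|^2$. Since $R(z)>R(\hat g)$,
$$Z_{t+1}(z)\le Z_t(z)-\sum_h|\hat g_h|^2+4d+O(H\rho\xi).$$
Next, $\log\det(I+Y)\le\operatorname{tr}Y$ and (4) give $(V_{t+1}-V_t)/\alpha\le-d+O(H\xi)$. Adding the two estimates,
$$\Phi_{t+1}(z)-\Phi_t(z)\le-\Big(d+\sum_h|\hat g_h|^2\Big)+O(H\rho\xi).$$
By (5) and $H\rho\xi=\kappa/\iota$, the right side is at most $-c\kappa$. ∎

## D Proof of Lemma 6

Fix $h$ and put $\nu=n\iota$. By Lemma 1 the whitened samples are independent standard Gaussians in dimension at most $n$. Condition (a) holds almost surely. We prove (b) with failure probability $\delta/(HT)$ and then take a union bound over $h$.

We use the following form of uniform convergence (van der Vaart and Wellner, 1996, Sections 2.6 and 2.14, combined with McDiarmid's inequality). Suppose a class of functions bounded by $1$ has $L_2$ covering numbers at most $(2/\theta)^{O(k)}$ at every radius $\theta\le1$, under every probability measure. Then with probability $1-\delta'$, all its sample averages are within
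$$O\Big(\sqrt{(k+\log(1/\delta'))/N}\Big)$$
of their expectations. The covering condition holds for a fixed monotone bounded transform of a $k$-dimensional vector space of functions.

All the functions $\log\omega$ lie in one vector space of dimension $O(n^2)$. Every failure probability used below has $\log(1/\delta')=O(\iota)$.

**An envelope.** Let $\omega=\exp(-f+\frac12x^\top Mx)$ satisfy the hypotheses of (b), and let $a=\nu^{-1/2}$. By Pinsker's inequality, the sample average of $|\omega-1|$ is at most $\sqrt{2\kappa}\le a\sqrt{2/\iota}$. Hence $|\log\omega|>a$ on at most a fraction $O(\iota^{-1/2})$ of the samples. Uniform convergence over the sets $\{\pm\log\omega>a\}$ gives $\varphi(|\log\omega|>a)\le1/8$.

We also have $\frac12|x^\top Mx|\le a$ whenever $|x|^2\le2\iota\nu$. So the set $J=\{|f|\le2a\}$ has Gaussian measure at least $3/4$.

Given any point $y$, let $\theta=c/(|y|+\sqrt n)$. For $x\sim\varphi$, the law of $(1-\theta)x+\theta y$ has divergence $O(\theta^2(|y|^2+n))$ from $\varphi$. For small $c$ it is within $1/4$ of $\varphi$ in total variation. Thus some $x\in J$ has $(1-\theta)x+\theta y\in J$. Convexity gives $-2a\le2a+\theta f(y)$, so $-f(y)\le O(1+|y|/\sqrt\nu)$. It follows that
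$$\omega(y)=O\big(e^{|y|^2/\nu}\big)\quad\text{for all }y. \tag{13}$$

**Moments.** Consider the deterministic class of all $\omega=\exp(\eta r_h+Q)$ that satisfy (13). We need the averages of $\omega$, $\omega x_j$, $\omega x_jx_k$ and $\omega\log\omega$. By (13), each has $L_2(\varphi)$ norm $O(1)$.

Choose a ball of squared radius $O(\nu)$ whose complement has measure at most $\delta/(10HTN^2)$. With the required probability it contains every sample. By Cauchy–Schwarz, its complement contributes $O(1/N)$ to each expectation.

On this ball $\omega=O(1)$ and the monomials are $O(\nu)$. Multiplication by a fixed bounded function preserves the covering condition. So does composition with $w\mapsto w\log w$, which is $\frac12$-Hölder on bounded intervals. Hence all the required sample averages are within $O(n^2\iota^{3/2}/\sqrt N)$ of their expectations.

In particular $\int\omega\,d\varphi$ is this close to $1$. After normalization, the same bound holds for each entry of the mean and covariance, and for the divergence. Passing from entries to norms costs at most a factor $n^2$. By (2) the total error is $O(\xi/\sqrt\iota)\le\xi$. ∎

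## E Proof of Theorem 3

**The update.** Fix the policy $\mathcal N(m,S)$ and the temperature $\eta$. Every state after the first has law $\lambda=\mathcal N(m,1/\Lambda_0)$, where $\Lambda_0=1/(S+\sigma^2)$. Reweighting the action by $e^{\eta r_1}$ gives $\mathcal N(\tilde m,\tilde S)$, with
$$\beta=\frac{\eta S}{1+\eta S},\qquad\tilde m=m+\beta(1-m),\qquad\tilde S=(1-\beta)S=\beta/\eta.$$
The corresponding law of $s_2$ is $\tilde\lambda=\mathcal N(\tilde m,1/\Lambda_1)$, where $\Lambda_1=1/(\tilde S+\sigma^2)$.

Let $p$ be the Gaussian density with $p^H\propto\tilde\lambda\,\lambda^{H-1}e^{\eta r_H}$. Its precision is
$$\Lambda=\big(\Lambda_1+(H-1)\Lambda_0+\eta\big)/H.$$
Set $\eta v_2=\log(p/\tilde\lambda)$, and $\eta(v_{h+1}-v_h)=\log(p/\lambda)$ for $2\le h<H$. These functions are quadratic. The weights they define make every incoming and outgoing state law after $s_1$ equal to $p$. So these weights are feasible and of Gibbs form, and they are therefore the REPS solution.

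The factor $e^{\eta v_2(s_2)}$ does not change the conditional law of $a_1$ given $s_2$. Put
$$k=\tilde S\Lambda_1,\qquad\theta=\frac{\Lambda_1}{H\Lambda},\qquad\chi=1-k(1-\theta),$$
all of which lie in $[0,1]$. Gaussian conditioning gives the reweighted mean and variance of $a_1$:
$$m^+=m+\beta\big[\chi(1-m)-\theta m\big],\qquad\hat S=\tilde S+\tilde S^2\Lambda_1\frac{\Lambda_1-\Lambda}{\Lambda}. \tag{14}$$
As a check, $\sigma=0$ gives $k=1$ and $\chi=\theta$, so the mean moves toward the optimum $1/2$.

**The variance.** We have $\Lambda\ge\Lambda_0$ and
$$-\eta\le\Lambda_1-\Lambda\le(1-\tfrac1H)(\Lambda_1-\Lambda_0)=(1-\tfrac1H)\beta S\Lambda_0\Lambda_1.$$
Substituting in (14) gives $(1-\beta)^2S\le\hat S\le(1-\beta/H)S$. After damping,
$$(1-\beta_t)^2S_t\le S_{t+1}\le(1-\alpha\beta_t/H)S_t.$$
Assume $\sum_t\eta_t=\infty$. If $\sum_t\beta_t$ were finite, the left inequality would bound $S_t$ away from zero, and the definition of $\beta_t$ would then force $\sum_t\beta_t=\infty$. So $\sum_t\beta_t=\infty$, and the right inequality gives $S_t\to0$.

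Since $\sigma>0$, it follows that $k\to0$, $\chi\to1$ and $\limsup\theta\le1/H$. If $\eta_t\to0$, then $\theta\to1/H$.

**The mean.** We have $k(1-\theta)\ge k\eta/(H\Lambda)=\beta\theta$. Hence $\beta(\chi+\theta)\le\beta(2-\beta)\le1$. By (14), $m^+$ is a convex combination of $m$ and $\chi/(\chi+\theta)$, with weight $\beta(\chi+\theta)$ on the latter. These weights have infinite sum. Therefore
$$\liminf_tm_t\ge\liminf_t\frac{\chi}{\chi+\theta}\ge\frac H{H+1},$$
and $m_t\to H/(H+1)$ when $\eta_t\to0$.

**A fixed KL bound.** For any temperatures, the preceding steps show that $(m_t,S_t)$ stays bounded. Uniformly on this bounded set, the coefficients of $\log(p/\lambda)$ and $\log(p/\tilde\lambda)$ are $O(\eta)$ as $\eta\to0$. Here the constants may depend on $\sigma$, $H$ and the initial policy. So the total divergence tends to zero uniformly with $\eta$. It tends to infinity as $\eta\to\infty$, because $\Lambda\to\infty$. A fixed bound $\kappa>0$ therefore selects finite temperatures that are bounded away from zero. They satisfy $\sum_t\eta_t=\infty$, and the argument above applies. ∎
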